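\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\faq}{\textsf{FAQ}}
\newcommand{\EVO}{\mathsf{EVO}}
\newcommand{\CWE}{\mathsf{CWE}}
\newcommand{\LE}{\mathsf{LinEx}}
\newcommand{\faqw}{\mathsf{faqw}}
\newcommand{\calH}{\mathcal H}
\newcommand{\calE}{\mathcal E}
\newcommand{\D}{\mathbf D}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\newcommand{\Agg}[2]{{\textstyle\bigoplus^{(#1)}_{#2}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\title{\faq: Who Goes First?\\[4pt]
\large A Short Proof of the Characterization of Equivalent Variable Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abo Khamis, Ngo and Rudra determined which reorderings of the aggregates preserve the meaning of a Functional Aggregate Query (\faq): those that are component-wise equivalent to a linear extension of the query's precedence poset. Their theorem covers queries with only semiring aggregates, and a class of queries with idempotent product aggregates that includes quantified conjunctive queries and their counting version.

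We give one short, self-contained proof for both classes. The hypotheses are the original ones, including the tacit one that every variable occurs in a factor. The proof rests on a criterion that involves no tree and no recursion. With only semiring aggregates, it says that two orderings are equivalent exactly when, in every connected set of variables, the variable that goes first carries the same aggregate in both. Idempotent products change only the meaning of ``connected''. The equality of \faq-widths and a polynomial-time equivalence test follow for the same two classes.
\end{abstract}

\section{Introduction}

\subsection{Motivating examples}

Two small queries show the idea of the proof.

\begin{ex}[Sums and maxima]
Consider the following query over $\mathbb R_+$, taken from \cite{faq}:
\[ \varphi=\sum_{x_1}\max_{x_2}\sum_{x_3}\psi_{12}(x_1,x_2)\,\psi_{13}(x_1,x_3). \]
Choose $0/1$-valued factors that force $x_1=x_2\in\{0,1\}$ and $x_3=0$. Whichever of $x_1,x_2$ is aggregated outermost has two useful values, and the other has to copy it. So the query evaluates to $1+1$ if $x_1$ goes first, and to $\max(1,1)$ if $x_2$ does. The same experiment reveals the outermost aggregate of any connected set of variables. Exactly three orderings pass all such experiments: $(1,2,3)$, $(1,3,2)$ and $(3,1,2)$. They are the orderings equivalent to $\varphi$.
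\end{ex}

\begin{ex}[Quantifiers]
In the sentence
\[ \exists x_1\,\forall x_2\,\forall x_3\ \bigl(A(x_1,x_2)\wedge B(x_2,x_3)\bigr) \]
we may move $\forall x_3$ to the front, although this changes the outermost quantifier of the connected set $\{1,2,3\}$. The experiment fails here because a universal variable cannot be forced to copy a bit. So we should count only connections that do not pass through universal variables.
\end{ex}

\subsection{The variable ordering problem}\label{sec:problem}

Let $\calH=(V,\calE)$ be a multi-hypergraph on the variables $V=[n]$, and let $F=[f]$ be the set of \emph{free} variables. The other variables are \emph{bound}. Variable $v$ ranges over a fixed domain $\{0,\dots,d_v-1\}$ with $d_v\ge2$. An \faq-query is an expression
\begin{equation}\label{eq:faq}
\varphi(\mathbf x_F)=\Agg{f+1}{x_{f+1}}\cdots\Agg{n}{x_n}\ \bigotimes_{S\in\calE}\psi_S(\mathbf x_S),
\end{equation}
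with one input \emph{factor} $\psi_S$ per hyperedge, taking values in a set $\D$. A bound variable $v$ is a \emph{product variable} if $\oplus^{(v)}=\otimes$. Otherwise it is a \emph{semiring variable}, and $(\D,\oplus^{(v)},\otimes)$ must be a commutative semiring. These semirings share their identities $\zero\neq\one$. We write $W$ for the set of product variables. The \emph{tag} of $v$ is ``free'' if $v\in F$, and is the operator $\oplus^{(v)}$ otherwise.

Every variable is assumed to lie in some hyperedge.\footnote{The proofs in \cite{faq} use this tacitly, and the theorem needs it. Over $\D=\{0,1\}$, a binary variable that is in no hyperedge and is aggregated by XOR makes every ordering evaluate to $0$.}

The factors are arbitrary functions into a fixed set $R\subseteq\D$. Call a semiring variable \emph{open} if $R$ is not closed under its aggregate. We treat the two classes of queries for which \cite[Sections 6.1 and 6.2]{faq} gives a characterization.

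\begin{description}
\item[Class I (semiring aggregates only).] Here $W=\emptyset$ and $R=\D$.
\item[Class II (idempotent products).] Here $R$ consists of $\otimes$-idempotents, contains $\zero$ and $\one$, and is closed under $\otimes$. Distinct semiring aggregates differ on some pair from $R$. In \eqref{eq:faq}, the open variables precede all other bound variables. Finally, for each open $v$ there are $a,b\in R$ with
\begin{equation}\label{eq:open}
(a\oplus^{(v)}b)^e\neq a\oplus^{(v)}b\qquad\text{for all integers }e\ge2.
\end{equation}
\end{description}
For instance, counting the answers to a quantified conjunctive query is in Class~II, with $R=\{0,1\}$ and aggregates $\sum,\max,\prod$. The summed variables are the open ones.

An \emph{ordering} is a listing of $V$ that begins with the free variables. The \emph{input ordering} is $\iota=(1,\dots,n)$. Let $\varphi^\sigma$ be the expression \eqref{eq:faq} with its aggregates arranged according to $\sigma$. The problem is to describe
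\[ \EVO(\varphi)=\{\sigma : \varphi^\sigma=\varphi\text{ for all $R$-valued factors}\}. \]
For Class~II this set is written $\EVO(\varphi,\mathcal F(\D_I))$ in \cite{faq}, where $\D_I=R$.

\subsection{Paper organization}

We state the results in Section~\ref{sec:summary} and compare them with earlier work in Section~\ref{sec:related}. Section~\ref{sec:prelim} contains the definitions. The algebraic half of the proof is Section~\ref{sec:criterion}, and the combinatorial half is Section~\ref{sec:char}.

\section{Summary of contributions}\label{sec:summary}

\subsection{Conceptual contribution}

We compare orderings through the \emph{leaders} of \emph{tubes}. A tube is a connected set of non-product variables, together with any number of product variables adjacent to it. Its leader is its first variable. For a query in Class~I or~II, Theorem~\ref{thm:criterion} states that
\[ \pi\in\EVO(\varphi)\iff\text{the leaders of each tube under $\pi$ and $\iota$ have the same tag.} \]

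\subsection{Main technical contribution}

From this criterion we obtain a new proof of the main theorem of \cite{faq}. It concerns the linear extensions $\LE(P)$ of the precedence poset, the operator $\CWE$ of component-wise equivalence, and the \faq-width $\faqw$. All three are defined in Section~\ref{sec:prelim}.

\begin{thm}[Abo Khamis, Ngo and Rudra]\label{thm:main}
Let $\varphi$ be a query of Class~I or~II in which every variable lies in a hyperedge, and let $P$ be its expression tree. Then
\[ \LE(P)\subseteq\EVO(\varphi)=\CWE(\LE(P)). \]
Component-wise equivalent orderings have the same \faq-width, and therefore
\[ \min_{\sigma\in\EVO(\varphi)}\faqw(\sigma)=\min_{\sigma\in\LE(P)}\faqw(\sigma). \]
\end{thm}

The simplification comes from separating the algebra from the tree. The criterion needs one family of test inputs and one exchange of consecutive aggregates, and its proof never forms a subquery. After that, no aggregate is evaluated again. Each tube has a home node in $P$ that contains its leader. Soundness is immediate from this, and completeness takes a union of two tubes and one sort. No result from the literature is used without proof.

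\section{Related work}\label{sec:related}

\subsection{Equivalent orderings of aggregates}

The proof in \cite{faq} treats the two classes in turn. Soundness is an induction on tag blocks followed by an induction on merges in the tree. Completeness embeds a non-commutativity witness along a shortest path to find which variables may go first. It then recurses on conditioned subqueries and reassembles their trees and orderings. Class~II needs a stronger induction hypothesis and further lemmas on the copies of a product variable in the tree. Our proof needs none of these inductions and no comparison between copies.

The closest other work is that of Joglekar, Puttagunta and R\'e \cite{ajar}, who proposed their framework as a simpler alternative to \faq. They show that aggregates commute for only two reasons, equality of operators and independence. They give a recursive equivalence test, whose correctness rests on the proofs for their characterization by pairwise precedence constraints. Product aggregates are handled separately, with a modified test. Section~\ref{sec:criterion} alone gives a characterization and a test for both of our classes, with no recursion and no system of constraints to construct. Section~\ref{sec:char} is needed only to reach the particular formulation of \cite{faq}.

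Two of our tools are inherited. Lemma~\ref{lmm:exchange} is the exchange rule of \cite[Theorem~9]{ajar}, with products factored as in \cite{faq}. Copying a bit through equality factors, and the witnesses for product and open variables, come from \cite{faq}. To our recollection, the counterexamples in \cite{ajar} already use just two weighted tuples, as ours do. What we add is the leader criterion and the derivation of Theorem~\ref{thm:main} from it.

\subsection{Finite model theory}

Chen and Dalmau \cite{cd} described the admissible orderings of a quantified conjunctive query. Chen and Mengel \cite{cm} minimize the width of positive formulas under standard rewriting rules. Chen, Mogavero and Thompson \cite{cmt} show that these rules reach the optimal width for self-join-free quantified conjunctive queries. These works concern logical quantifiers rather than arbitrary semiring aggregates.

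\subsection{Elimination orderings}

We borrow the word ``tube'' from the theory of graph associahedra \cite{carr,post}. It is standard there that an elimination forest records the first vertex of every connected set. Lemma~\ref{lmm:cw} adapts this fact to product variables. Lemma~\ref{lmm:width} adapts the description of fill-in by paths due to Rose, Tarjan and Lueker \cite{rtl}.

\section{Preliminaries}\label{sec:prelim}

From here through Section~\ref{sec:char}, $\varphi$ is a fixed query as in Theorem~\ref{thm:main}.

\subsection{Tubes and leaders}

As in the query extension step of \cite{faq}, form $\calH^+$ from $\calH$ by adding a hyperedge $\{v,p\}$ for each open $v$ and each $p\in W$ that do not yet share one. Two variables are \emph{adjacent} if they share a hyperedge of $\calH^+$. A set is \emph{connected} if it induces a connected subgraph under this relation. Between non-product variables, adjacency is the same in $\calH$ and $\calH^+$.

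\begin{defn}[Tube]
A set $T\subseteq V$ is a \emph{tube} if $T-W$ is nonempty and connected, and every variable of $T\cap W$ has a neighbor in $T-W$.
\end{defn}

An \emph{extended component} of $X\subseteq V$ is a connected component of $X-W$ together with its neighbors in $X\cap W$ \cite{faq}. We use three immediate facts. Extended components are tubes. Every tube inside $X$ lies in an extended component of $X$. The union of two tubes with a common non-product variable is a tube.

\begin{defn}[Leader]
The \emph{$\sigma$-leader} of a nonempty set is its first variable in the ordering $\sigma$. Two orderings \emph{agree on leaders} if every tube has the same leader in both. They \emph{agree on tags} if the two leaders of every tube have the same tag.
\end{defn}

\subsection{Expression tree, component-wise equivalence, and width}

The next three definitions are those of \cite{faq}, written in terms of sets of variables.

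\begin{defn}[Expression tree and precedence poset]
For a set $X$ of variables, build a tree as follows. Its root is the longest prefix $L$ of $X$, in the order $\iota$, on which the tag is constant. Below $L$, attach the trees of the extended components of $X-L$. Also attach a \emph{dangling leaf}, if it is nonempty. This leaf is the union of those sets $S\cap(X-L)$ that are contained in $W$, where $S$ ranges over the hyperedges of $\calH^+$ that meet $X-W$.

The construction starts from $X=V$. In this first step only, $L$ is $F$ (even if empty) and $S$ ranges over all hyperedges. Merging children into parents of the same tag, for as long as possible, gives the \emph{expression tree} $P$.

The \emph{precedence poset} requires $u$ to precede $v$ whenever a node containing $u$ is a proper ancestor of a node containing $v$. The set of orderings that meet these requirements is $\LE(P)$.
\end{defn}

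\begin{defn}[Component-wise equivalence]\label{def:cw}
For orderings $\sigma,\pi$ and nonempty $X\subseteq V$, write $\sigma\sim_X\pi$ if one of the following holds:
\begin{enumerate}
\item[(i)] $|X|=1$;
\item[(ii)] $X$ has at least two extended components, and $\sigma\sim_Y\pi$ for each such component $Y$;
\item[(iii)] $X$ has the same leader $v$ in both orderings, and $\sigma\sim_Y\pi$ for each extended component $Y$ of $X-\{v\}$.
\end{enumerate}
The orderings are \emph{component-wise equivalent} if $\sigma\sim_V\pi$. The set of orderings that are component-wise equivalent to a member of $\Lambda$ is $\CWE(\Lambda)$.\footnote{Components are taken after query extension, that is, in $\calH^+$. The theorem requires this reading. With components taken in $\calH$, the ordering $(2,3,1)$ would be admitted for $\sum_{x_1}\prod_{x_2}\max_{x_3}\psi_1\psi_{23}$. On binary domains and all-one factors it gives $4$ instead of $2$.}
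\end{defn}

\begin{defn}[\faq-width]
Starting from $\calH$, eliminate the variables of $\sigma$ from last to first. When $v$ is reached, let $U_v^\sigma$ be the union of the current hyperedges that contain $v$. If $v\in W$, delete $v$ from each of them. Otherwise replace them by the single hyperedge $U^\sigma_v-\{v\}$. Then $\faqw(\sigma)=\max_{v\notin W}\rho^*_{\calH}(U^\sigma_v)$, where $\rho^*_{\calH}$ is the fractional edge cover number in $\calH$.
\end{defn}

\section{The leader criterion}\label{sec:criterion}

\subsection{Reading off the tag of a leader}

\begin{lmm}\label{lmm:necessary}
Every $\pi\in\EVO(\varphi)$ agrees with $\iota$ on tags.
\end{lmm}

\begin{proof}
We first describe the test inputs. Let $C$ be a connected set of semiring variables, and let $c\in C$. Let $h$ be an $R$-valued function of $x_c$ that vanishes for $x_c\notin\{0,1\}$. It may also depend on one product variable that shares a hyperedge of $\calH$ with $c$. Writing $[\cdot]\in\{\zero,\one\}$ for truth values, put
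\[ \Psi=h\ \otimes\bigotimes_{\substack{w,w'\in C\\ \text{adjacent}}}[x_w=x_{w'}]\ \otimes\bigotimes_{\substack{w\notin C\\ \text{semiring}}}[x_w=0]. \]
Assign each term to a hyperedge of $\calH$ that contains its variables, and let $\psi_S$ be the product of the terms assigned to $S$. These factors are $R$-valued, and their product is $\Psi$.

Take any ordering, and let $u$ be the leader of $C$. For every semiring variable $w\ne u$, the function $\Psi$ vanishes unless $x_w$ has one particular value: $x_u$ if $w\in C$, and $0$ otherwise. That value is already fixed when the aggregate over $x_w$ is reached. Every aggregate of zeros is zero, so the aggregate over $x_w$ just substitutes that value. What remains is $h$, with $x_c=z$, under the product aggregates and the single aggregate $\Agg{u}{z\in\{0,1\}}$, all in their given order.

In particular, let $h$ take the values $a,b\in R$ at $z=0,1$. Product aggregates after $u$, if there are any, fix the idempotents $a$ and $b$. So the query evaluates to
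\begin{equation}\label{eq:test}
(a\oplus^{(u)}b)^e,\qquad\text{where } e=\prod_{p\in W\text{ before }u}d_p .
\end{equation}
Apply this with $C=\{v\}$ for an open $v$, and with $a,b$ as in \eqref{eq:open}. Under $\iota$ we have $e=1$, so under $\pi$ we must have $e=1$ too. Thus \emph{in both $\iota$ and $\pi$, all open variables precede all product variables.} In these two orderings, then, \eqref{eq:test} always equals $a\oplus^{(u)}b$: if $e>1$, then $u$ is not open, and $a\oplus^{(u)}b\in R$ is idempotent.

Now suppose that the two leaders of a tube $T$ have different tags. Then $T$ has no free variable, since otherwise both leaders would be free. Put $C=T-W$.

\emph{Case 1: both leaders are semiring variables.} They are then also the leaders of $C$. Choose $a,b\in R$ on which their aggregates differ. The test above gives $\varphi^\pi\ne\varphi$.

\emph{Case 2: one leader is a product variable $p$.} Then $p$ precedes all of $C$ in one ordering, and follows the leader of $C$ in the other. The first fact shows that $C$ has no open variable. So $p$ shares a hyperedge of $\calH$ itself with some $c\in C$. Take $h=[x_c=\min(x_p,1)]$. For any semiring aggregate $\oplus$,
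\[ \bigotimes_{x_p}\ \bigoplus_{z\in\{0,1\}}[z=\min(x_p,1)]=\one,
\qquad
\bigoplus_{z\in\{0,1\}}\ \bigotimes_{x_p}\,[z=\min(x_p,1)]=\zero. \]
The other product aggregates fix $\zero$ and $\one$. Again $\varphi^\pi\ne\varphi$, a contradiction.
\end{proof}

\subsection{Exchanging consecutive aggregates}

\begin{lmm}\label{lmm:exchange}
Let $u$ immediately precede $v$ in an ordering $\sigma$, and let $Z$ be the set of variables from $u$ onward. Suppose that $u$ and $v$ have the same tag, or that both are bound and no tube inside $Z$ contains both. Then exchanging $u$ and $v$ does not change $\varphi^\sigma$ on $R$-valued factors.
\end{lmm}

\begin{proof}
For equal tags this is commutativity and associativity. Otherwise, write $\{u,v\}=\{s,t\}$ with $s$ a semiring variable, and let $C$ be the connected component of $s$ in $Z-W$. The extended component of $Z$ that contains $s$ is a tube, so it misses $t$. Hence $t$ is neither in $C$ nor adjacent to $C$.

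Write the product of all factors as $A\otimes B$, where $A$ collects the factors whose hyperedges meet $C$. Then $B$ involves no variable of $C$, and $A$ involves neither $t$ nor any semiring variable of $Z-C$. Apply the aggregates of $Z-\{s,t\}$, innermost first. By distributivity, a semiring aggregate acts on the left side alone if its variable is in $C$, and on the right side alone otherwise. A product aggregate acts on the two sides separately. We arrive at $A'\otimes B'$, where $A'$ does not involve $x_t$ and $B'$ does not involve $x_s$.

In either order, the aggregates of $s$ and $t$ now yield
\[ \Bigl(\Agg{s}{x_s}A'\Bigr)\otimes\Bigl(\Agg{t}{x_t}B'\Bigr). \]
If $t$ is a semiring variable, this is distributivity. If $t\in W$, then $t$ is adjacent to every open variable, so $C$ contains none. Hence $A'$ and $\Agg{s}{x_s}A'$ take values in $R$. These values are idempotent, so they can be pulled out of the product over $x_t$.
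\end{proof}

\begin{thm}[Leader criterion]\label{thm:criterion}
For $\varphi$ as in Theorem~\ref{thm:main}, an ordering belongs to $\EVO(\varphi)$ if and only if it agrees with $\iota$ on tags.
\end{thm}

\begin{proof}
One direction is Lemma~\ref{lmm:necessary}. For the other, let $\pi$ agree with $\iota$ on tags. We start from $\sigma=\iota$ and sort $\sigma$ into $\pi$ without leaving $\EVO(\varphi)$. By Lemma~\ref{lmm:necessary}, the current $\sigma$ always agrees with $\pi$ on tags.

If $\sigma\ne\pi$, let $v$ be the variable of $\pi$ just after their longest common prefix. Let $u$ be the predecessor of $v$ in $\sigma$, and let $Z$ be the set of variables of $\sigma$ from $u$ onward. Since $Z$ avoids the common prefix, its $\sigma$-leader is $u$ and its $\pi$-leader is $v$. If the tags of $u$ and $v$ differ, then $Z$ has no free variable. Moreover, no tube inside $Z$ contains both, because its two leaders would be $u$ and $v$. So Lemma~\ref{lmm:exchange} applies in every case, and moves $v$ one step to the left. Repeating this lengthens the common prefix, until $\sigma=\pi$.
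\end{proof}

\begin{cor}
For such queries, given the hypergraph, the tags and the set of open variables, membership in $\EVO(\varphi)$ can be decided with $O(n^2)$ connectivity computations.
\end{cor}

\begin{proof}
Some tube has $\iota$-leader $u$ and $\pi$-leader $v$ if and only if $u$ and $v$ lie in a common extended component of $\{w: w\ge_\iota u\text{ and }w\ge_\pi v\}$. Test this for every pair with different tags.
\end{proof}

\section{Characterizing equivalent variable orderings}\label{sec:char}

\subsection{Component-wise equivalence and width}

\begin{lmm}\label{lmm:cw}
Component-wise equivalent orderings agree on leaders. Conversely, orderings that agree on leaders and begin with the same variable are component-wise equivalent.
\end{lmm}

\begin{proof}
We show by induction on $|X|$ that if $\sigma\sim_X\pi$, then each tube $T\subseteq X$ has the same leader in both. Under clause (i) of Definition~\ref{def:cw} this is trivial. Under (ii), $T$ lies in an extended component of $X$. Under (iii), either $T$ contains $v$, which leads it in both orderings, or $T$ lies in an extended component of $X-\{v\}$.

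For the converse, clause (iii) applies at every step of the recursion. The set $V$ has the same leader in both orderings, and so does every later set, because it is a tube.
\end{proof}

\begin{lmm}\label{lmm:width}
If $\sigma$ and $\pi$ agree on leaders, then $U^\sigma_v=U^\pi_v$ for all $v\notin W$. In particular, $\faqw(\sigma)=\faqw(\pi)$.
\end{lmm}

\begin{proof}
Eliminating a non-product variable joins all its neighbors, and eliminating a product variable joins none. By induction, two surviving variables share a hyperedge exactly when they are linked by a path of $\calH$ whose inner vertices are eliminated non-product variables.

So $U^\sigma_v$ consists of $v$ and those $w\ne v$ for which $\calH$ has a path from $v$ to $w$ whose vertex set $Q$ has three properties: $Q-\{w\}$ avoids $W$, the leader of $Q-\{w\}$ is $v$, and the leader of $Q$ is $w$. Both $Q-\{w\}$ and $Q$ are then tubes, so the condition is the same for $\sigma$ and $\pi$.
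\end{proof}

\subsection{The home of a tube}

The \emph{scope} $X_M$ of a node $M$ of $P$ is the set of variables in its subtree. Call $M$ \emph{regular} if it is neither the root nor a dangling leaf. Three facts can be read off the construction.

\begin{enumerate}
\item[(P1)] \emph{The scope of a regular node is a tube.} Indeed, the tree built for $X$ contains exactly the variables of $X$, because each variable of $X-L$ goes to an extended component or to the dangling leaf. Merging keeps the scope of the parent.

\item[(P2)] \emph{A regular product node $M$ has exactly one child, which is regular and has scope $X_M-M$.} Indeed, if $X$ is a tube and $L\subseteq W$, then $X-L$ is a tube and nothing dangles. By maximality of $L$, the set $X-L$ begins with a non-product variable. So product nodes take part in no merge.

\item[(P3)] \emph{A non-product variable lies in exactly one node, and no variable of a node reappears below that node.} Indeed, a non-product variable of $X-L$ goes to exactly one child. A product node $L$ is never merged, and its descendants are built from $X-L$.
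\end{enumerate}
By (P3), $\sigma\in\LE(P)$ means that for every node $M$, all of $M$ precedes all of $X_M-M$.

\begin{lmm}\label{lmm:home}
For each tube $T$ of bound variables, there is a unique regular node $M$ with $T\subseteq X_M$ and $T\cap M\neq\emptyset$. We call it the \emph{home} of $T$. It contains the $\iota$-leader of $T$.
\end{lmm}

\begin{proof}
Walk down from the root of the tree before merging. Suppose that the current node $L$ has scope $X\supseteq T$. If $T$ misses $L$, then $T$ lies in an extended component of $X-L$, and we move to that child. Eventually $T$ meets $L$. As $L$ is a prefix of $X$ in the order $\iota$, it contains the $\iota$-leader of $T$. The node of $P$ into which $L$ is merged is as required.

For uniqueness, fix a non-product variable of $T$. Every candidate for $M$ lies on the path from the root to the unique node containing that variable. Of two distinct candidates, the lower one would have a scope that contains $T$ and, by (P3), misses the upper one. This is impossible.
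\end{proof}

\begin{lmm}\label{lmm:stay}
If $\pi$ agrees with $\iota$ on tags, then the $\pi$-leader of every tube of bound variables lies in the home of that tube.
\end{lmm}

\begin{proof}
By Lemma~\ref{lmm:home}, the $\pi$-leader of every such tube has the tag of its home. Let $T$ have home $M$ and $\pi$-leader $u$, and suppose that $u\notin M$. Then $u\in X_N$ for a child $N$ of $M$.

The node $N$ is regular, and $T\cup X_N$ is a tube. If $M$ is a semiring node, this holds because $u$ is a non-product variable common to $T$ and $X_N$. If $M$ is a product node, it holds by (P2), since $T\cup X_N$ arises from the tube $X_M$ by dropping product variables.

The tubes $T\cup X_N$ and $X_N$ have homes $M$ and $N$. They have the same $\pi$-leader, because the leader of $T$ lies in $X_N$. Hence $M$ and $N$ have the same tag, and they would have been merged.
\end{proof}

\subsection{Soundness and completeness}

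\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Soundness.} Let $\sigma\in\LE(P)$. A tube that meets $F$ has a free leader in every ordering. For any other tube, the home contains the $\sigma$-leader by the definition of $\LE(P)$, and the $\iota$-leader by Lemma~\ref{lmm:home}. So $\sigma$ agrees with $\iota$ on tags. By Lemma~\ref{lmm:cw}, so does every ordering that is component-wise equivalent to $\sigma$. Theorem~\ref{thm:criterion} now shows that $\EVO(\varphi)$ contains both $\LE(P)$ and $\CWE(\LE(P))$.

\emph{Completeness.} Let $\pi\in\EVO(\varphi)$, so that Lemma~\ref{lmm:stay} applies to $\pi$. We gather each semiring node at its first variable. For a semiring variable $v$, let $r(v)$ be the position in $\pi$ of the $\pi$-leader of the node containing $v$. For any other $v$, let $r(v)$ be its own position in $\pi$. Let $\sigma$ list the variables by increasing $r$, breaking ties as in $\pi$. Then $\sigma$ is an ordering, it begins with the same variable as $\pi$, and it orders the variables within each node as $\pi$ does.

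We check that $\sigma\in\LE(P)$. Only regular nodes $M$ need attention. Let $v\in M$ and $w\in X_M-M$. By (P3), $r(w)$ is the position in $\pi$ of some variable of $X_M-M$.
\begin{itemize}
\item If $M$ is a semiring node, apply Lemma~\ref{lmm:stay} to the tube $X_M$. Its leader lies in $M$, so $r(v)$ is the earliest position of any variable of $X_M$.
\item If $M$ is a product node, apply Lemma~\ref{lmm:stay} to the tube $\{v\}\cup(X_M-M)$. Its leader must be $v$.
\end{itemize}
In both cases $r(v)<r(w)$, as required.

For every tube, the $\sigma$-leader and the $\pi$-leader now lie in one node. This node is the root if the tube meets $F$, and the home of the tube otherwise. The two orderings coincide on that node, so they agree on leaders. By Lemma~\ref{lmm:cw} they are component-wise equivalent, and $\pi\in\CWE(\LE(P))$.

\emph{Width.} Component-wise equivalence preserves $\faqw$ by Lemmas~\ref{lmm:cw} and~\ref{lmm:width}. Hence $\faqw$ takes the same values on $\EVO(\varphi)$ as on $\LE(P)$.
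\end{proof}

\section{Concluding remarks}

Lemma~\ref{lmm:width} preserves the sets $U_v$ themselves. So the last part of Theorem~\ref{thm:main} holds for any cost computed from these sets for $v\notin W$, and not only for the fractional edge cover number. We have not revisited the evaluation algorithm or the approximation algorithm of \cite{faq}.

Outside Classes~I and~II we claim no characterization. For non-idempotent products, \cite[Section~6.3]{faq} builds $P$ after adding all product variables to every hyperedge, and leaves the identity $\EVO(\varphi)=\CWE(\LE(P))$ open. When the domains are fixed in advance, as they are there and here, that identity can fail. Over $\mathbb N$, with binary domains,
\[ \prod_{x_1}\sum_{x_2}\prod_{x_3}\alpha(x_1)\beta(x_2)\gamma(x_3)
=\Bigl(\alpha(0)\alpha(1)\,\gamma(0)\gamma(1)\,\bigl(\beta(0)^2+\beta(1)^2\bigr)\Bigr)^2 . \]
The right side is symmetric in $\alpha$ and $\gamma$, so $(3,2,1)\in\EVO(\varphi)$. But $\LE(P)=\{(1,2,3)\}$, and $V$ has only one extended component, so every member of $\CWE(\LE(P))$ begins with $1$. A characterization for fixed domains in the general case will have to take the domain sizes into account.

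\end{document}
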